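# Unbiased Sketches for Element-wise Functions of Low-Rank Matrices: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the polynomial approximation step can be removed from sketches of element-wise matrix functions. Formally, for $U,V\in\mathbb R^{n\times d}$ with rows in the unit ball, we seek a random low-rank matrix whose mean is exactly $[f(\langle u_i,v_j\rangle)]$ and whose entries have a bounded $q$-th moment on average, where $1<q\le2$. The answer is governed by an explicit convex set $\Omega_q\subset\mathbb C$. If $f$ is analytic around $\Omega_q$, a linear-time algorithm gives such a sketch of rank two. If $f$ has no analytic extension to the interior of $\Omega_q$, no bounded rank suffices, even with unlimited time and full access to the data. For $\mathtt{sigmoid}(Rx)$, the required rank jumps from two to $e^{\Omega(d)}$ at $R\sqrt{q-1}=\pi$. As a consequence, the best convergence exponent of unbiased random features for this function is $\pi^2/(\pi^2+R^2)$ when $R>\pi$.

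## 1. Introduction

Let $A=UV^\top$, where the rows $u_i,v_j$ of $U,V\in\mathbb R^{n\times d}$ have Euclidean norm at most one, and let $f^\odot(A)=[f(A_{ij})]$. Larger norms are handled by rescaling $f$. Han, Avron and Shin (2020) approximate $f^\odot(A)$ in linear time by Poly-TensorSketch, which replaces $f$ by a polynomial and sketches each monomial. Their error bound has a bias term from the polynomial and a variance term from the sketch, and they choose the coefficients to balance the two. Averaging independent runs reduces the variance but leaves the bias. We ask for which $f$ the bias can be zero, and at what price.

A classical way to remove the bias is to sample a term of the Taylor series (Kar & Karnick, 2012). The variance bound for a monomial of degree $j$ grows like $3^j$ for TensorSketch (Avron et al., 2014), like $2^j$ for complex sketches (Wacker et al., 2022; Sharma et al., 2026), and polynomially for the sketch of Ahle et al. (2020). None of these bounds helps once the series diverges. This happens for $\mathtt{sigmoid}(Rx)$, which Han et al. use to linearize neural networks, as soon as $R>\pi$.

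Two works are closest to ours. Sehanobish et al. (2024) construct unbiased features for general activations by combining the Fourier transform of $f$ with Gaussian features for the exponential kernel. Otsuka et al. (2026) use a nuclear norm argument to find the optimal variance of unbiased features for that kernel, up to a constant factor. For general $f$, the role of the unit disk in the finite-variance case is essentially classical (Schoenberg, 1942). We know of no earlier result that determines which lower moments are attainable when the variance is not.

Our construction replaces the two approximations of Poly-TensorSketch by two identities:
$$
f^\odot(A)\overset{\text{(a)}}{=}\mathbf E\left[W\exp^\odot(\zeta A)\right]\overset{\text{(b)}}{=}\mathbf E\left[W\phi\psi^\top\right].
$$
Here $W,\zeta$ are random complex numbers and $\phi,\psi$ are random vectors. Identity (a) is the classical Borel–Laplace form of Cauchy's formula. The difficulty is to realize (b) with the smallest possible $q$-th moment. We build $\phi$ and $\psi$ as element-wise products of many weak Gaussian features. Before each factor is drawn, we re-center the data with weights $|\phi_i|^q$ and $|\psi_j|^q$. Similar re-centering appears in stochastic mean-field simulation (Carusotto et al., 2001) and in stochastic localization (Eldan, 2013).

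We then prove that this is optimal. The lower bound uses complex hypercontractivity (Beckner, 1975; Weissler, 1979) to turn unbiased sketches into an analytic continuation of $f$, and it produces the same region that the algorithm needs. For each real-analytic $f$, the two results settle every $q\in(1,2]$ with at most one exception. Finally, we compute the thresholds of common activation functions.

## 2. Preliminaries

This section fixes notation and recalls the two tools we use. Throughout, $1<q\le2$, $q'=q/(q-1)$ and $\tau=1-q/2$. The Euclidean norm on $\mathbb R^d$ is written $|\cdot|$. For $\phi\in\mathbb C^n$ and $X\in\mathbb C^{n\times n}$, we use the normalized norms
$$
\|\phi\|_q^q=\frac1n\sum_i|\phi_i|^q,\qquad \|X\|_q^q=\frac1{n^2}\sum_{i,j}|X_{ij}|^q .
$$
Thus $\|X\|_2=\|X\|_F/n$, and $\|X\|_q$ bounds the mean absolute entry. An *unbiased sketch of rank $m$* of a matrix $K$ is an integrable random matrix $\Gamma$ of rank at most $m$ with $\mathbf E[\Gamma]=K$. Its law may depend on the data in any way.

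The first tool is the Gaussian exponential feature, which Choromanski et al. (2022) and Likhosherstov et al. (2022) use with complex parameters. For $g\sim\mathcal N(0,I_d)$, $u\in\mathbb R^d$ and $\alpha\in\mathbb C$,
$$
\mathbf E\left[e^{\alpha\langle g,u\rangle}\right]=e^{\alpha^2|u|^2/2}.\tag{2.1}
$$

The second tool involves the lens
$$
L_q=\{z\in\mathbb C:|z+\tau|\le q/2,\ |z-\tau|\le q/2\}=\{z:|z|^2+2\tau|\operatorname{Re}z|\le q-1\}.\tag{2.2}
$$
For $\phi:\{\pm1\}^k\to\mathbb C$, let $T_z\phi$ be obtained by multiplying each Fourier–Walsh coefficient $\hat\phi(S)$ by $z^{|S|}$.

**Theorem 1 (Weissler, 1979).** *For all $k$, all $\phi$ and all $z\in L_q$, we have $\|T_z\phi\|_{q'}\le\|\phi\|_q$.*

The case $z=i\sqrt{q-1}$ is due to Beckner (1975). The supplementary material recalls the short proof, so that the shape of $L_q$ can be checked.

## 3. Unbiased Sketching in Linear Time

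The following region determines which functions can be sketched.

**Definition 2.** Let $\Omega_q$ be the convex hull of $L_q\cup\{-1,1\}$. For $\zeta,w\in\mathbb C$, put
$$
h(\zeta)=\max_{z\in L_q}\operatorname{Re}(\zeta z),\qquad
H(\zeta)=\max_{z\in\Omega_q}\operatorname{Re}(\zeta z)=\max\{h(\zeta),|\operatorname{Re}\zeta|\},
$$
$$
Q(w)=(q-1)(\operatorname{Re}w)^2+(\operatorname{Im}w)^2=\tfrac q2|w|^2-\tau\operatorname{Re}(w^2).
$$

Since $L_q$ is convex and contains $0$,
$$
\Omega_q=\bigcup_{s\in[-1,1]}\big(s+(1-|s|)L_q\big).\tag{3.1}
$$
The set $\Omega_q$ lies in the unit disk, and its highest point is $i\sqrt{q-1}$. It is the whole disk for $q=2$ and shrinks to $[-1,1]$ as $q\to1$. For $q\le4/3$ it is the rhombus with vertices $\pm1$ and $\pm i\sqrt{q-1}$, because the tangents at the corners of $L_q$ meet the real axis at $\pm(q-1)/\tau\in[-1,1]$.

We sketch exponentials in Section 3.1, pass to general functions in Section 3.2, and prove optimality in Section 3.3.

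### 3.1. CenteredSketch Transform

The parameters of our Gaussian features come from the following decomposition.

**Lemma 3.** *Every $\delta\in\mathbb C$ can be written as $\delta=\alpha^2-\beta^2$ with $Q(\alpha)+Q(\beta)=h(\delta)$.*

All proofs are deferred to the supplementary material. The proof of Lemma 3 finds $\alpha,\beta$ in constant time.

> **Algorithm 1: CenteredSketch**
>
> **Input:** $U,V$, exponent $q$, frequency $\zeta\in\mathbb C$, number of rounds $N$
>
> 1. Set $\delta=\zeta/N$ and take $\alpha,\beta$ from Lemma 3. Set $\phi=\psi=(1,\dots,1)^\top$.
> 2. Repeat steps 3–7 a total of $N$ times.
> 3. $a\leftarrow\sum_i|\phi_i|^qu_i\big/\sum_i|\phi_i|^q$ and $b\leftarrow\sum_j|\psi_j|^qv_j\big/\sum_j|\psi_j|^q$.
> 4. $\tilde u_i\leftarrow u_i-a$ and $\tilde v_j\leftarrow v_j-b$ for all $i,j$.
> 5. Draw fresh independent $g,g'\sim\mathcal N(0,I_d)$.
> 6. $\phi_i\leftarrow\phi_i\exp\big(\delta\langle u_i,b\rangle+\alpha\langle g,\tilde u_i\rangle+\beta\langle g',\tilde u_i\rangle-\frac{\alpha^2+\beta^2}2|\tilde u_i|^2\big)$ for all $i$.
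> 7. $\psi_j\leftarrow\psi_j\exp\big(\delta\langle a,\tilde v_j\rangle+\alpha\langle g,\tilde v_j\rangle-\beta\langle g',\tilde v_j\rangle-\frac{\alpha^2+\beta^2}2|\tilde v_j|^2\big)$ for all $j$.
>
> **Output:** $\phi,\psi$

Each round takes $\mathcal O(nd)$ arithmetic operations. Put $\kappa=225/(q-1)^2$.

**Proposition 4.** *The output of Algorithm 1 satisfies $\mathbf E[\phi\psi^\top]=\exp^\odot(\zeta UV^\top)$ and*
$$
\left(\mathbf E\|\phi\psi^\top\|_q^q\right)^{1/q}\le\exp\left(H(\zeta)+\kappa|\zeta|^2/N\right).\tag{3.2}
$$

The logarithm of the $q$-th moment of one update contains a multiple of $\langle\tilde u_i,\tilde v_j\rangle$. Because the current sketch has rank one, the weights $|\phi_i\psi_j|^q$ form a product measure. Centering under that measure makes this term average to zero.

### 3.2. General Functions via Contour Sampling

For $\eta>0$, let $\Omega_q^\eta$ be the set of points within distance $\eta$ of $\Omega_q$. Its boundary is a convex $C^1$ curve made of a bounded number of arcs and segments. Let $\ell$ be its length.

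> **Algorithm 2: Unbiased sketch of $f^\odot(UV^\top)$**
>
> **Input:** $U,V$, function $f$, exponent $q$, margin $\eta$
>
> 1. Draw $w\in\partial\Omega_q^\eta$ uniformly by arc length. Let $\xi\in\mathbb C$ be the outer unit normal at $w$.
> 2. Independently draw $t>0$ with density $\eta e^{-\eta t}$.
> 3. $\zeta\leftarrow t\bar\xi$ and $W\leftarrow\frac{\ell}{2\pi\eta}f(w)e^{\eta t-\zeta w}$.
> 4. Obtain $\phi,\psi$ from Algorithm 1 with $N=\lceil\kappa t^2\rceil$.
>
> **Output:** $\Gamma=\operatorname{Re}(W\phi\psi^\top)$, in factored form

**Theorem 5.** *Suppose $f$ is real on $[-1,1]$ and analytic in a neighborhood of $\Omega_q^\eta$, with $|f|\le M$ on $\Omega_q^\eta$. Then Algorithm 2 runs in expected time $\mathcal O(nd(1+\kappa/\eta^2))$ and returns an unbiased sketch of rank two of $f^\odot(UV^\top)$ with*
$$
\left(\mathbf E\|\Gamma\|_q^q\right)^{1/q}\le e(1+1/\eta)M .
$$
*The average $\Gamma_m$ of $m$ independent outputs satisfies*
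$$
\left(\mathbf E\|\Gamma_m-f^\odot(UV^\top)\|_q^q\right)^{1/q}\le\frac{11(1+1/\eta)M}{m^{1-1/q}}.\tag{3.3}
$$

The bound (3.3) has no bias term and does not depend on $n$ or $d$. Every function that is real-analytic on $[-1,1]$ meets the hypothesis for some $q>1$, however small the radius of convergence of its Taylor series.

The theorem can also correct an existing sketch. If Poly-TensorSketch uses the polynomial $p$, adding the output of Algorithm 2 for $f-p$ makes it unbiased and raises its rank by at most two.

### 3.3. Matching Lower Bound via Hypercontractivity

To handle arbitrary sketches, we use an $\ell_q$ analogue of the nuclear norm.

**Definition 6.** For a matrix $X$, let $\pi_q(X)$ be the infimum of $\sum_l\|\phi_l\|_q\|\psi_l\|_q$ over finite complex decompositions $X=\sum_l\phi_l\psi_l^\top$. For continuous $f:[-1,1]\to\mathbb C$, let $\Pi_d(f)$ be the maximum of $\pi_q(f^\odot(UV^\top))$ over all $n\le2^d$ and all $U,V\in\mathbb R^{n\times d}$ with rows in the unit ball.

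The function $\pi_q$ is a norm, and $\Pi_d(f)$ is nondecreasing in $d$. For $s\in[-1,1]$, write $f_s(x)=f(s+(1-|s|)x)$. The Bernstein polynomials of $f$ are
$$
B_kf(z)=\sum_{j=0}^k\binom kj\left(\frac{1+z}2\right)^j\left(\frac{1-z}2\right)^{k-j}f\left(\frac{2j}k-1\right).
$$

**Lemma 7.** *Every unbiased sketch $\Gamma$ of rank $m$ of a matrix $K$ satisfies $\pi_q(K)\le m\,\mathbf E\|\Gamma\|_q$. Moreover, for all $k\ge1$, $s\in[-1,1]$ and $z\in L_q$,*
$$
|B_kf_s(z)|\le\Pi_{k+1}(f).\tag{3.4}
$$

A good sketch of real matrices therefore controls approximations of $f$ at complex points. This gives the converse of Theorem 5.

**Theorem 8.** *Let $f:[-1,1]\to\mathbb R$ be continuous, and suppose that no analytic function on the interior of $\Omega_q$ agrees with $f$ on $(-1,1)$. For every $d$ there are $U,V\in\mathbb R^{n\times d}$, with $n\le2^d$ and rows in the unit ball, for which every unbiased sketch of rank $m$ satisfies*
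$$
\mathbf E\|\Gamma-f^\odot(UV^\top)\|_q\ge\frac{\Pi_d(f)}m-\max_{[-1,1]}|f|.\tag{3.5}
$$
*The following hold, where $c>0$ depends only on $f$ and $q$.*

1. *$\Pi_d(f)\to\infty$ as $d\to\infty$.*
2. *If $f$ is real-analytic on $[-1,1]$, then $\Pi_d(f)\ge e^{cd}$ for infinitely many $d$.*
3. *If $f$ extends meromorphically to a neighborhood of $\Omega_q$, or if $f$ is ReLU, then $\Pi_d(f)\ge e^{cd}$ for all large $d$.*

In the last two cases, even constant error needs rank $e^{\Omega(d)}$, which is $n^{\Omega(1)}$.

For real-analytic $f$, let $q^*$ be the supremum of those $q\in(1,2]$ for which $f$ extends to the interior of $\Omega_q$. By (2.2) and (3.1), $\Omega_q\setminus\{\pm1\}$ lies in the interior of $\Omega_{q_1}$ whenever $q<q_1$. Since $f$ is also analytic at $\pm1$, Theorem 5 applies to every $q<q^*$. Theorem 8 applies to every $q>q^*$.

## 4. Applications

### 4.1. Exponential Kernels

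For exponentials, the two bounds agree exactly.

**Corollary 9.** *For every $\zeta\in\mathbb C$,*
$$
\sup_{n,d,U,V}\ \inf_\Gamma\ \left(\mathbf E\|\Gamma\|_q^q\right)^{1/q}=e^{H(\zeta)},
$$
*where $\Gamma$ ranges over complex unbiased sketches of rank one of $\exp^\odot(\zeta UV^\top)$.*

For $\zeta=R>0$ and $q=2$, this gives the second moment $e^{2R}$, in agreement with the order found by Otsuka et al. (2026). For the oscillating kernel $e^{iRx}$, the optimal value is $e^{R\sqrt{q-1}}$, so lowering $q$ gives an exponential saving.

### 4.2. Activation Functions

Suppose the inputs and weights of a layer have norm at most $\sqrt R$, so that $f(x)=\sigma(Rx)$ for an activation $\sigma$. The first three rows of the table follow from the singularities of $\sigma$ nearest to the real axis, which are $\pm i\pi$, $\pm i\pi/2$ and $\pm i$, respectively.

| Activation | Rank two gives a bounded $q$-th moment | No bounded rank does |
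|---|---|---|
| sigmoid, SiLU, softplus | $R\sqrt{q-1}<\pi$ | $R\sqrt{q-1}>\pi$ |
| tanh | $R\sqrt{q-1}<\pi/2$ | $R\sqrt{q-1}>\pi/2$ |
| arctan | $R\sqrt{q-1}<1$ | $R\sqrt{q-1}>1$ |
| exp, sin, GELU | always | never |
| ReLU | never | always |

An offset moves the singularities off the imaginary axis. For $\mathtt{sigmoid}(Rx-\theta)$ and $q\le4/3$, the rhombus gives the threshold $(R-|\theta|)\sqrt{q-1}=\pi$.

Without an offset, the threshold can be reached without looking at the data. A *random feature scheme of width $r$* gives, for each $d$, random maps $\Phi,\Psi$ from the unit ball of $\mathbb R^d$ to $\mathbb R^r$ with $\mathbf E\langle\Phi(u),\Psi(v)\rangle=f(\langle u,v\rangle)$. It has *rate $\gamma$* if the average of $m$ independent copies has mean absolute error at most $Cm^{-\gamma}$, with one constant $C$ for all $m,d,u,v$.

**Theorem 10.** *Let $f(x)=\mathtt{sigmoid}(Rx)$ with $R>\pi$, and let $\gamma^*=\pi^2/(\pi^2+R^2)$. Every rate $0<\gamma<\gamma^*$ is attained with width two. No rate $\gamma>\gamma^*$ is attained with any fixed width.*

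## 5. Conclusion

We have characterized the element-wise functions that admit unbiased sketches of bounded rank and bounded $q$-th moment, up to singularities on the boundary of $\Omega_q$. A linear-time algorithm reaches the same threshold as algorithms with unlimited computation. The lower bounds concern unbiased sketches only, and a biased sketch may be more accurate at a given rank. We do not know whether data-oblivious schemes reach the threshold when the singularities lie off the imaginary axis.

# Supplementary Material

## A. Proofs

### A.1. Proof of Theorem 1

Since $q\le q'$, contractions from $L^q$ to $L^{q'}$ tensorize by Minkowski's integral inequality (Beckner, 1975). By homogeneity and continuity, it suffices to show $\|1+zw\epsilon\|_{q'}\le\|1+w\epsilon\|_q$ for $w\in\mathbb C$ and a uniform sign $\epsilon$.

For real $t$, the two-point inequalities of Bonami (1970) state that
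$$
\|1+t\epsilon\|_q^2\ge1+(q-1)t^2,\qquad\|1+t\epsilon\|_{q'}^2\le1+\frac{t^2}{q-1}.
$$
Write $|1+w\epsilon|^2=(1+\epsilon\operatorname{Re}w)^2+(\operatorname{Im}w)^2$. The reverse Minkowski inequality in $L^{q/2}$ and the Minkowski inequality in $L^{q'/2}$ give
$$
\|1+w\epsilon\|_q^2\ge1+Q(w),\qquad
\|1+zw\epsilon\|_{q'}^2\le1+\frac{\frac q2|zw|^2+\tau\operatorname{Re}(z^2w^2)}{q-1}.
$$
It is therefore enough that $\tau|z^2+q-1|\le\frac q2\Delta$, where $\Delta=q-1-|z|^2$. We have
$$
|z^2+q-1|^2=\Delta^2+4(q-1)(\operatorname{Re}z)^2,\qquad q^2/4-\tau^2=q-1 .
$$
So the condition is equivalent to $2\tau|\operatorname{Re}z|\le\Delta$, which is (2.2). ∎

### A.2. Proof of Lemma 3

Let $z$ maximize $\operatorname{Re}(\delta z)$ over $L_q$. The origin is interior to both disks in (2.2), so the Karush–Kuhn–Tucker conditions give
$$
\delta=\lambda_1(\bar z+\tau)+\lambda_2(\bar z-\tau),\qquad\lambda_1,\lambda_2\ge0 .
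$$
Here $\lambda_1=0$ unless $|z+\tau|=q/2$, and $\lambda_2=0$ unless $|z-\tau|=q/2$. Choose $\alpha^2=\lambda_1(\bar z+\tau)$ and $\beta^2=-\lambda_2(\bar z-\tau)$. Then $\delta=\alpha^2-\beta^2$, and
$$
\operatorname{Re}(\alpha^2z)=\tfrac q2|\alpha|^2-\tau\operatorname{Re}(\alpha^2)=Q(\alpha),\qquad
\operatorname{Re}(-\beta^2z)=\tfrac q2|\beta|^2-\tau\operatorname{Re}(\beta^2)=Q(\beta).
$$
Adding these proves the claim. The point $z$ can be taken to be the maximizer over one of the two disks or one of the two corners, so it is found in constant time. ∎

### A.3. Proof of Proposition 4

Condition on the state at the start of a round. Let $Z_{ij}$ be the factor by which that round multiplies $\phi_i\psi_j$. Its Gaussian part is
$$
\exp\big(\alpha\langle g,\tilde u_i+\tilde v_j\rangle+\beta\langle g',\tilde u_i-\tilde v_j\rangle\big).
$$
By (2.1) and $\alpha^2-\beta^2=\delta$,
$$
\mathbf E[Z_{ij}]=\exp\big(\delta(\langle u_i,b\rangle+\langle a,\tilde v_j\rangle+\langle\tilde u_i,\tilde v_j\rangle)\big)=e^{\delta\langle u_i,v_j\rangle}.\tag{A.1}
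$$
Using (2.1) again, together with $q(\operatorname{Re}w)^2-\operatorname{Re}(w^2)=Q(w)$, we get $\mathbf E|Z_{ij}|^q=e^{qY_{ij}}$, where
$$
\begin{aligned}
Y_{ij}={}&(\operatorname{Re}\delta)\big(\langle u_i,b\rangle+\langle a,\tilde v_j\rangle\big)+\frac{h(\delta)}2\big(|\tilde u_i|^2+|\tilde v_j|^2\big)\\
&+q\big((\operatorname{Re}\alpha)^2-(\operatorname{Re}\beta)^2\big)\langle\tilde u_i,\tilde v_j\rangle .
\end{aligned}
$$
We have $|a|,|b|\le1$ and $|\tilde u_i|,|\tilde v_j|\le2$. Also $(q-1)(|\alpha|^2+|\beta|^2)\le h(\delta)\le|\delta|$. Hence
$$
|Y_{ij}|\le\left(3+4+\frac8{q-1}\right)|\delta|\le\sqrt\kappa\,|\delta| .
$$

Let $\mu_i\propto|\phi_i|^q$ and $\nu_j\propto|\psi_j|^q$ be probability vectors. By construction, $\sum_i\mu_i\tilde u_i=\sum_j\nu_j\tilde v_j=0$. Moreover, $\sum_i\mu_i|\tilde u_i|^2\le1-|a|^2$ and $\sum_j\nu_j|\tilde v_j|^2\le1-|b|^2$. With $s=(|a|^2+|b|^2)/2\in[0,1]$, we have $|\langle a,b\rangle|\le s$, so
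$$
\sum_{i,j}\mu_i\nu_jY_{ij}\le s|\operatorname{Re}\delta|+(1-s)h(\delta)\le H(\delta).
$$
Hoeffding's lemma and $q\le2$ now give
$$
\sum_{i,j}\mu_i\nu_je^{qY_{ij}}\le\exp\big(qH(\delta)+q\kappa|\delta|^2\big).
$$
The left side is the conditional expectation of the factor by which the round multiplies $\|\phi\psi^\top\|_q^q$. This quantity starts at $1$, so iterating over $N$ rounds proves (3.2). In particular, all entries are integrable, and iterating (A.1) proves unbiasedness. ∎

### A.4. Proof of Theorem 5

At a point $w\in\partial\Omega_q^\eta$ with outer normal $\xi$, we have $\operatorname{Re}(\bar\xi w)=H(\bar\xi)+\eta$. Thus $\operatorname{Re}(\bar\xi(w-x))\ge\eta$ for $x\in[-1,1]$. Since $dw=i\xi\,|dw|$, Cauchy's formula gives
$$
f(x)=\frac1{2\pi}\oint\frac{f(w)}{\bar\xi(w-x)}\,|dw|
=\frac1{2\pi}\oint\int_0^\infty f(w)e^{-t\bar\xi(w-x)}\,dt\,|dw|
=\mathbf E\left[We^{\zeta x}\right].
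$$
The convex set $\Omega_q^\eta$ lies in a disk of radius $1+\eta$, so $\ell\le2\pi(1+\eta)$. It follows that
$$
|W|\le(1+1/\eta)Me^{-H(\zeta)}.\tag{A.2}
$$
Conditionally on $(w,t)$, the right side of (3.2) is at most $e^{H(\zeta)+1}$. Together with (A.2), this proves the moment bound. Unbiasedness follows from Proposition 4, Fubini's theorem and the fact that $f$ is real on $[-1,1]$. The real part of a complex rank-one matrix has rank at most two, and $\mathbf E[N]\le1+2\kappa/\eta^2$.

Finally, independent centered real random variables satisfy (von Bahr & Esseen, 1965)
$$
\mathbf E\Big|\sum_lX_l\Big|^q\le2\sum_l\mathbf E|X_l|^q .\tag{A.3}
$$
Apply this to each entry of $\Gamma-\mathbf E[\Gamma]$. Centering at most doubles an $L^q$ norm, and $2^{1/q}\cdot2e\le11$. This gives (3.3). ∎

### A.5. Proof of Lemma 7

Let $X$ have rank at most $m$. By Auerbach's lemma, its column space has a basis $\phi_l$ with $\|\phi_l\|_q=1$ whose coordinate functionals have norm one. Write $X=\sum_l\phi_l\psi_l^\top$. Then $|(\psi_l)_j|$ is at most the norm of the $j$-th column, so $\|\psi_l\|_q\le\|X\|_q$. Thus $\pi_q(X)\le m\|X\|_q$, and the first claim follows from Jensen's inequality.

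For the second claim, index rows and columns by $\epsilon,\epsilon'\in\{\pm1\}^k$, and take the unit vectors
$$
u_\epsilon=\left(\sqrt{|s|},\ \sqrt{\tfrac{1-|s|}k}\,\epsilon\right),\qquad
v_{\epsilon'}=\left(\operatorname{sgn}(s)\sqrt{|s|},\ \sqrt{\tfrac{1-|s|}k}\,\epsilon'\right)
$$
in $\mathbb R^{k+1}$. Then $K=f^\odot(UV^\top)$ has entries $f_s(\langle\epsilon,\epsilon'\rangle/k)$. Consider the linear functional
$$
\Lambda_z(X)=4^{-k}\sum_{\epsilon,\epsilon'}X_{\epsilon\epsilon'}\prod_{l=1}^k(1+z\epsilon_l\epsilon'_l).
$$
Grouping pairs by their number of agreeing coordinates shows that $\Lambda_z(K)=B_kf_s(z)$. On the other hand, $\Lambda_z(\phi\psi^\top)$ is the average of $\psi\cdot T_z\phi$ over the cube. By Hölder's inequality and Theorem 1, its modulus is at most $\|\phi\|_q\|\psi\|_q$. Hence $|\Lambda_z(K)|\le\pi_q(K)\le\Pi_{k+1}(f)$. ∎

### A.6. Proof of Theorem 8

Inequality (3.5) follows from Lemma 7 and the triangle inequality, applied to a maximizer in Definition 6. We abbreviate $\Pi_d=\Pi_d(f)$.

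**Gluing.** For $|s|<1$, let $G_s=s+(1-|s|)\operatorname{int}L_q$. These sets cover $\operatorname{int}\Omega_q$. Indeed, by (3.1), an interior point has the form $\lambda(s+(1-|s|)z)$ with $0<\lambda<1$, $|s|\le1$ and $z\in L_q$. It lies in $G_{\lambda s}$, because $\lambda(1-|s|)<1-\lambda|s|$ and $0\in\operatorname{int}L_q$.

Each $G_s$ is open, convex and symmetric about the real axis. A nonempty intersection of two of them is therefore connected and contains a real interval. By the identity theorem, if every $f_s$ extends analytically from $I=(-(q-1),q-1)$ to $\operatorname{int}L_q$, then $f$ extends to $\operatorname{int}\Omega_q$.

**Part 1.** If the nondecreasing sequence $\Pi_d$ does not tend to infinity, it is bounded. By (3.4) and Montel's theorem, a subsequence of $B_kf_s$ then converges locally uniformly on $\operatorname{int}L_q$. The limit is analytic. It equals $f_s$ on $I$, since $B_kf_s\to f_s$ on $[-1,1]$. Gluing contradicts the hypothesis.

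**Extrapolation.** The exponential bounds need approximants that converge faster than $B_kf_s$. Following Butzer (1953), we take linear combinations of Bernstein polynomials.

We claim that for each $\varepsilon>0$ there is an integer $D$ with the following property. For every $r\ge1$ there are real weights $\lambda_k$, indexed by $Dr\le k\le D^2r$, such that
$$
\sum_k|\lambda_k|\le e^{\varepsilon r},\qquad\sum_k\lambda_kS(1/k)=S(0)\quad\text{for all polynomials $S$ of degree at most $r$}.\tag{A.4}
$$

Suppose a real polynomial $S$ of degree at most $r$ has $|S|\le1$ at all these nodes $1/k$. A gap between consecutive nodes in which $|S|$ exceeds $1$ contains a zero of $S'$. There are at most $r$ such gaps, each of length at most $(Dr)^{-2}$. Discard them and the interval $[0,1/(D^2r)]$. We find that $|S|\le1$ on all but a fraction $\theta=2/D$ of $[0,1/(Dr)]$.

In this situation, the Remez inequality (Borwein & Erdélyi, 1995, Section 5.1) bounds $|S|$ on the whole interval by the degree-$r$ Chebyshev polynomial evaluated at $(1+\theta)/(1-\theta)$. Thus, for $D$ large in terms of $\varepsilon$,
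$$
|S(0)|\le\left(\frac{1+\sqrt\theta}{1-\sqrt\theta}\right)^r\le e^{\varepsilon r}.
$$
The Hahn–Banach theorem now gives (A.4).

For $x\in[-1,1]$, the Bernstein polynomial of the monomial $x^j$ is the $j$-th moment of an average of $k$ independent signs with mean $x$. Group the terms of this moment by their pattern of equal indices. A pattern with $l$ distinct indices contributes $k^{-j}k(k-1)\cdots(k-l+1)$ times a power of $x$. The moment is therefore a polynomial in $1/k$ of degree at most $j$, with constant term $x^j$. By (A.4), the operator $\sum_k\lambda_kB_k$ reproduces all polynomials of degree at most $r$.

Now let $f$ be real-analytic on $[-1,1]$ and fix $|s|<1$. There is $\rho>0$ such that polynomials of degree $r$ approximate $f_s$ on $[-1,1]$ within $\mathcal O(e^{-\rho r})$. Put $F_r=\sum_k\lambda_kB_kf_s$. Each $B_k$ is a contraction on $C[-1,1]$, so the reproduction property and (3.4) give
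$$
|F_r-f_s|\le Ce^{(\varepsilon-\rho)r}\ \text{ on }[-1,1],\qquad
|F_r|\le e^{\varepsilon r}\,\Pi_{D^2r+1}\ \text{ on }L_q .\tag{A.5}
$$
Here and below, $C$ does not depend on $r$.

We will use the two-constants theorem (Ransford, 1995, Section 4.3), applied to the upper and lower halves of $L_q$. For each compact $E\subset\operatorname{int}L_q$, it gives $\omega\in(0,1)$ with the following property. If $F$ is analytic with $|F|\le M_1$ on $\operatorname{int}L_q$, and $|F|\le M_0\le M_1$ on $I$, then
$$
|F|\le M_0^\omega M_1^{1-\omega}\quad\text{on }E.\tag{A.6}
$$

**Part 2.** If the claim fails, then $\Pi_d\le e^{o(d)}$. Fix $|s|<1$ and $E=\lambda L_q$ with $0<\lambda<1$, and choose $\varepsilon=\rho\omega/4$. By (A.5), $|F_{r+1}-F_r|$ is at most $Ce^{2\varepsilon r}$ on $L_q$ and at most $Ce^{(2\varepsilon-\rho)r}$ on $I$. By (A.6), it is at most $Ce^{-\rho\omega r/2}$ on $E$.

Hence $F_r$ converges uniformly on $E$, and its limit extends $f_s$ analytically to $\operatorname{int}E$. Letting $\lambda\to1$ and gluing contradicts the hypothesis.

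**Part 3.** Let $f$ be meromorphic near $\Omega_q$. It has no pole on $[-1,1]$, and by hypothesis it has one in $\operatorname{int}\Omega_q$. Choose $s$ so that $f_s$ has a pole $z_0\in\operatorname{int}L_q$. Let $P$ be the monic polynomial whose zeros are the poles of $f_s$ in $L_q$, with multiplicity.

The function $P\cdot(f_s-F_r)$ is analytic near $L_q$, and its value at $z_0$ is a nonzero number that does not depend on $r$. Apply (A.5) and (A.6) with $E=\{z_0\}$ and $\varepsilon=\rho\omega/2$. This gives
$$
1\le Ce^{-\rho\omega r/2}\left(1+\Pi_{D^2r+1}\right)^{1-\omega}.
$$
Since $\Pi_d$ is nondecreasing, $\Pi_d\ge e^{cd}$ for all large $d$.

For ReLU, take $F(x)=\mathtt{sigmoid}(Rx)$ with $R\sqrt{q-1}>\pi$. On $[-1,1]$,
$$
F(x)=F(-1)+F'(-1)\,\mathrm{ReLU}(x+1)+\int_{-1}^1F''(t)\,\mathrm{ReLU}(x-t)\,dt .
$$
The number $(\langle u,v\rangle-t)/2$ is the inner product of $(u,1)/\sqrt2$ and $(v,-t)/\sqrt2$, which lie in the unit ball of $\mathbb R^{d+1}$. ReLU is positively homogeneous and $\pi_q$ is a norm, so
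$$
\Pi_d(F)\le C\big(1+\Pi_{d+1}(\mathrm{ReLU})\big).
$$
The left side grows exponentially by the meromorphic case. ∎

### A.7. Proof of Corollary 9

The upper bound follows by letting $N\to\infty$ in (3.2). For the lower bound, let $f(x)=e^{\zeta x}$ and $\zeta'=(1-|s|)\zeta$. As $k\to\infty$,
$$
B_kf_s(z)=e^{\zeta s}\big(\cosh(\zeta'/k)+z\sinh(\zeta'/k)\big)^k\longrightarrow e^{\zeta(s+(1-|s|)z)} .
$$
Apply Lemma 7 with $m=1$, and maximize over $s$ and $z$ using (3.1). ∎

### A.8. Proof of Theorem 10

Note that $1/(1-\gamma^*)=1+\pi^2/R^2<2$.

**Upper bound.** Let $0<\gamma<\gamma^*$ and $q=1/(1-\gamma)$. Then $R\sqrt{q-1}<\pi$, so $f$ is analytic near the filled ellipse with real semi-axis $1$ and imaginary semi-axis $\sqrt{q-1}$. Its support function is
$$
H_0(\zeta)=\sqrt{(\operatorname{Re}\zeta)^2+(q-1)(\operatorname{Im}\zeta)^2}.
$$
For $\zeta\neq0$, put $\alpha=i\sqrt{H_0(\zeta)}$ and $\beta=\zeta/\alpha$, so that $Q(\beta)=H_0(\zeta)$. With $g\sim\mathcal N(0,I_d)$, define
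$$
\phi(u)=e^{\alpha\langle g,u\rangle-\alpha^2|u|^2/2},\qquad\psi(v)=e^{\beta\langle g,v\rangle-\beta^2|v|^2/2}.
$$
These are features of the type used by Sehanobish et al. (2024), with the factorization $\zeta=\alpha\beta$ tuned to $q$.

By (2.1), $\mathbf E[\phi(u)\psi(v)]=e^{\zeta\langle u,v\rangle}$ and $(\mathbf E|\psi(v)|^q)^{1/q}=e^{Q(\beta)|v|^2/2}$. Since $\alpha$ is imaginary, $|\phi(u)|\le e^{H_0(\zeta)/2}$ always. Hence
$$
\left(\mathbf E|\phi(u)\psi(v)|^q\right)^{1/q}\le e^{H_0(\zeta)}.
$$
The contour argument of Section A.4, including (A.2), applies to any compact convex subset of the unit disk that contains $[-1,1]$. Using it for the ellipse gives an unbiased feature $\operatorname{Re}(W\phi(u)\psi(v))$ of width two. Its $q$-th moment is bounded uniformly in $d,u,v$, so (A.3) gives the rate $1-1/q=\gamma$.

**Lower bound.** Suppose a scheme of width $r$ has rate $\gamma>\gamma^*$. We may assume $\gamma<1/2$. Fix $d,u,v$, and let $X_1,X_2,\dots$ be independent copies of the error $\langle\Phi(u),\Psi(v)\rangle-f(\langle u,v\rangle)$. These are centered, so symmetrization with independent signs $\epsilon_l$ gives
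$$
\mathbf E\max_{l\le m}|X_l|\le\mathbf E\Big|\sum_{l\le m}\epsilon_lX_l\Big|\le2\,\mathbf E\Big|\sum_{l\le m}X_l\Big|\le2Cm^{1-\gamma}.
$$
By Markov's inequality and independence, for every $m\ge1$,
$$
\Pr\left[|X_1|>4Cm^{1-\gamma}\right]\le1-2^{-1/m}\le1/m .
$$
Therefore $\mathbf E|X_1|^q$ is bounded uniformly in $d,u,v$ for each $q<1/(1-\gamma)$. Choose such a $q$ with $q>1+\pi^2/R^2$. The scheme then gives every matrix $f^\odot(UV^\top)$ an unbiased sketch of rank $r$ with uniformly bounded expected $\ell_q$ error. But the pole $i\pi/R$ lies in the interior of $\Omega_q$, which contradicts Theorem 8. ∎
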